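\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dB}{d_{\mathsf{B}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On the Limits of Adaptive Sampling\\ for Estimating the Wasserstein Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of the Wasserstein-$1$ metric between $\beta$-H\"older densities on $[0,1]^d$, $d\ge3$, when each of the $n$ samples may be conditioned on a set chosen in view of the earlier ones. For the wavelet $\ell_1$ metric, its usual surrogate, this freedom brings the risk down to $O(\log n/\sqrt n)$. We prove that the Wasserstein metric behaves differently. For $\beta\ge1$ its minimax risk remains $n^{-\frac{\beta+1}{2\beta+d}+o(1)}$, the rate of the plug-in estimator on i.i.d.\ data. For $0\le\beta<1$ the lower bound holds with $d$ decreased by at most $1/2$.
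\end{abstract}

\section{Introduction}

In this note we ask whether the Wasserstein metric becomes easier to estimate when the statistician can choose where to sample. Let $\mu,\nu$ belong to the class $\cG_\beta$ of probability measures on $\Omega=[0,1]^d$ with $\beta$-H\"older densities, and let $W(\mu,\nu)$ be their Wasserstein-$1$ distance. In each of $n$ rounds the statistician names one of the two measures and a set, and receives a draw from that measure conditioned on that set. Writing $\cA_n$ for the class of such procedures, we study
\begin{align}
 \inf_{\widetilde T\in\cA_n}\ \sup_{\mu,\nu\in\cG_\beta}\E\,|\widetilde T-W(\mu,\nu)|\enspace.
\end{align}

The question comes from the proof in \citet{liang2019a}. With i.i.d.\ samples and $d\ge3$, a measure in $\cG_\beta$ can be estimated under $W$ at the rate $n^{-\frac{\beta+1}{2\beta+d}}$ \citep[see also][]{nwb2022}, and Liang's thesis is that ``estimating the metric'' is barely easier than ``estimating under the metric.'' His lower bound is computed for a surrogate $\dB$, a weighted $\ell_1$ distance between wavelet coefficients; a later version states the theorem for such Besov metrics \citep{liang2019b}. The hard priors, which follow \citet{lepski1999}, have i.i.d.\ coefficients at one fine level, so the surrogate is an average of many exchangeable local terms. Passive samples are spread too thinly to resolve any of these terms. An adaptive sampler can resolve a few and average them, and the lower bound disappears.

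For the surrogate, we show that every instance is easy in this way. One might expect the same of $W$, which agrees with $\dB$ up to a logarithmic factor at the relevant scales. Our main result is that the two metrics behave differently: for $d\ge3$ and $\beta\ge1$,
\begin{align*}
 \inf_{\widetilde T\in\cA_n}\sup_{\mu,\nu\in\cG_\beta}\E|\widetilde T-\dB(\mu,\nu)|&\precsim \frac{\log n}{\sqrt n},\\
 \inf_{\widetilde T\in\cA_n}\sup_{\mu,\nu\in\cG_\beta}\E|\widetilde T-W(\mu,\nu)|&= n^{-\frac{\beta+1}{2\beta+d}+o(1)}.
\end{align*}
Thus Liang's thesis survives adaptivity for $W$, for a reason that the surrogate does not capture. We construct densities with $N$ hidden local features for which $W$ cannot be estimated without examining $N^{1-o(1)}$ of the features.

Conditional sampling was introduced by \citet{cfgm2016} and \citet{crs2015}. The latter show that the total variation distance to uniformity can then be estimated with a number of samples independent of the size of the domain. For $W$ without smoothness, \citet{nwr2022} prove the lower bound $(n\log n)^{-1/d}$ for i.i.d.\ samples. The closest adaptive result we know is due to \citet{driemel2025}, who use exact range counts. With about $n$ queries, they estimate $W$ through a quadtree surrogate, within a logarithmic factor and an additive error $n^{-1-1/d}$, and they show that this additive error is necessary. Strong query lower bounds are known for matching and transport when the graph or the metric is itself hidden \citep{brr2024,abrr2025}. Here the metric is Euclidean and only a smooth density is unknown.

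\subsection{Preliminaries}

Fix $H>1$. The class $\cG_\beta$, $\beta\ge0$, consists of the probability measures on $\Omega$ whose density $\rho$ satisfies
\begin{align}
 \max_{|\alpha|\le\lfloor\beta\rfloor}\sup_y|D^\alpha\rho(y)|+\max_{|\alpha|=\lfloor\beta\rfloor}\sup_{y\ne y'}\frac{|D^\alpha\rho(y)-D^\alpha\rho(y')|}{\|y-y'\|^{\beta-\lfloor\beta\rfloor}}\le H\enspace.
\end{align}
Procedures in $\cA_n$ may be randomized and may condition on arbitrary Borel sets. A set of measure zero returns a null symbol. We use the dual form $W(\mu,\nu)=\sup\int f\,d(\nu-\mu)$, where $f$ ranges over the functions on $\R^d$ that are $1$-Lipschitz for the Euclidean norm.

Let $\{\psi_{jk}:j\ge0,\,k\in\cI_j\}$ be a boundary-adapted orthonormal wavelet basis of regularity greater than $\beta\vee1$, with the scaling functions included in level $0$ \citep{cdv1993}. Then $|\cI_j|\asymp2^{dj}$ and $\|\psi_{jk}\|_\infty\precsim2^{dj/2}$. Each support of level $j$ meets a bounded number of dyadic cubes of side $2^{-j}$, and conversely. The surrogate is
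\begin{align}
 \dB(\mu,\nu):=\sum_{j\ge0}\Lambda_j,\qquad \Lambda_j:=2^{-j(1+d/2)}\sum_{k\in\cI_j}\Big|\int\psi_{jk}\,d(\mu-\nu)\Big|\enspace.
\end{align}
It satisfies $\max_j\Lambda_j\precsim W\precsim\sum_j\Lambda_j$ \citep[Section 2.1]{liang2019a}. Constants in $\precsim$ may depend on $d,\beta,H$, the basis, and the parameter $\eta$ below. We write $\med$ for the median of three numbers.

\section{Optimal Rates under Adaptive Sampling}

\begin{theorem}[Minimax Rate]\label{thm:main}
Let $d\ge3$ and $\beta\ge0$, and put $d_\beta:=d-\frac12(1-\beta)_+$. For every $\eta>0$,
\begin{align}
 n^{-\frac{\beta+1}{2\beta+d_\beta}-\eta}\precsim\inf_{\widetilde T\in\cA_n}\sup_{\mu,\nu\in\cG_\beta}\E|\widetilde T-W(\mu,\nu)|\precsim n^{-\frac{\beta+1}{2\beta+d}}\enspace.
\end{align}
The lower bound holds even if $\mu$ is known to be uniform and the density of $\nu$ lies in $[1/2,3/2]$.
\end{theorem}

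\begin{theorem}[Rate for the Surrogate]\label{thm:besov}
For every $d\ge1$ and $\beta\ge0$,
\begin{align}
 \inf_{\widetilde T\in\cA_n}\sup_{\mu,\nu\in\cG_\beta}\E|\widetilde T-\dB(\mu,\nu)|\precsim\frac{\log n}{\sqrt n}\enspace.
\end{align}
\end{theorem}

\begin{remark}
\rm
First, by the triangle inequality and $W\precsim\dB$, the lower bound in Theorem~\ref{thm:main} also applies to estimating $\nu$ under either metric. Since $d_\beta>2$, estimating $\dB$ is therefore polynomially easier than estimating under $\dB$, for every $\beta\ge0$. For $W$ and $\beta\ge1$ the two tasks have the same exponent.

Second, for $\beta<1$ our bounds differ by up to half a dimension, and we do not know which is correct. Step~6 shows where the threshold $\beta=1$ enters. Nor do we determine subpolynomial factors. The case $d=2$ is omitted because the plug-in exponent is then already $1/2$.
\end{remark}

\subsection{Proof of the Lower Bound}

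Throughout, $\mu$ is uniform on $\Omega$. Most of the work goes into the following priors.

\begin{proposition}\label{prop:priors}
For every $\eta>0$ there are $m>1$ and $c>0$ such that the following holds for each $h=m^{-D}$, $D=1,2,\ldots$. There exist $N\le h^{-d_\beta}$, a number $\Delta\ge ch^{\beta+1+\eta}$, priors $\Pi_0,\Pi_1$ on $\{0,1\}^N$, and measures $\nu_x^+,\nu_x^-\in\cG_\beta$, $x\in\{0,1\}^N$, with densities in $[1/2,3/2]$, such that:
\begin{itemize}
 \item[(i)] $\Pi_0$ and $\Pi_1$ have the same marginal on every set of fewer than $h^{-d_\beta+\eta}$ coordinates;
 \item[(ii)] $|W(\mu,\nu_x^+)-W(\mu,\nu_x^-)-2b\Delta|\le\Delta/2$ for $x\in\supp\Pi_b$;
 \item[(iii)] the density of $\nu_x^\pm$ at a point $y$ depends on $x$ only through one coordinate $x_{i(y)}$, and changes by at most $h^\beta/4$ when that coordinate is flipped.
\end{itemize}
\end{proposition}

Steps 1--3 hide a bit $b$ in a random word, so that a minimum cut recovers $b$ with a large margin although small sets of coordinates reveal nothing. Steps 4--6 let the Kantorovich potential of a smooth density perform this minimization. Step~7 deduces the lower bound.

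\paragraph{Step 1: networks and codes.}
A \emph{network} has a finite set of nodes, including $\bot$ and $\top$, arcs $u\to v$ with weights $w_{uv}\ge0$, input nodes $v_1,\ldots,v_M$, and output nodes $o_1,\ldots,o_{M'}$. A node may be listed several times. A \emph{state} assigns $z_v\in\{0,1\}$ to each node, with $z_\bot=0$ and $z_\top=1$. Its energy on the input $x\in\{0,1\}^M$ is
\begin{align}\label{eq:energy}
 E(z;x):=\sum_{i}|z_{v_i}-x_i|+\sum_{u\to v}w_{uv}(z_u-z_v)_+,\qquad E^*(x):=\min_zE(z;x)\enspace.
\end{align}
The network \emph{maps $x$ to $x'$ with strength $s>0$} if every state satisfies
\[
 E(z;x)\ge E^*(x)+s\sum_l|z_{o_l}-x'_l|.
\]
We use the following rules.
\begin{itemize}
 \item Networks placed side by side, sharing $\bot$ and $\top$, have the least of their strengths.
 \item Strengths multiply under composition. Suppose the first network maps $x$ to $x'$ with strength $s$. Multiply the weights of the second by $s$, and join its inputs to the outputs of the first by arcs of weight $s$ in both directions. The total energy is $E_1(z;x)+sE_2(z';(z_{o_l})_l)$. This is at least $E_1^*(x)+sE_2(z';x')$, with equality when $z$ minimizes $E_1$.
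 \item Reversing all arcs and exchanging $\bot$ with $\top$ gives a network that maps the complement of $x$ to the complement of $x'$, with the same strength.
 \item A single node maps a bit to $T$ copies of it with strength $1/T$, and $T$ equal bits to their common value with strength $T$.
 \item A node with two inputs and a unit arc to $\bot$ computes AND with strength $1$, and its reversal computes OR. By the disjunctive normal form, the parity of six bits is computed from these bits and their complements with strength $1/16$.
\end{itemize}
An \emph{$(M,K,s)$-code} consists of two laws $\pi_0,\pi_1$ on $\{0,1\}^M$ with the same marginal on every set of fewer than $K$ coordinates, and a network that maps every $x\in\supp\pi_b$ to $b$ with strength $s$. The condition on marginals is the bounded indistinguishability of \citet{bivw2016}.

\paragraph{Step 2: matching many moments at a constant loss.}
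The next construction was suggested by the fact that transport between translates of a measure computes an arbitrary norm, which underlies the lifting theorem of \citet{gk2003}. We use reflections of a sphere in place of translations.

\begin{proposition}\label{prop:base}
There is an absolute constant $c_0\in(0,1)$ such that, for every integer $r$, a $(T,r,c_0T)$-code exists for some $T$.
\end{proposition}

\begin{proof}
Let $a_0:=\frac12\E[\sin(G)\one\{0\le G\le1\}]$ with $G$ standard normal. Fix $L$ and $\gamma$ with $L^{-2}\le a_0/4$ and $(2L+2)\gamma\le a_0/8$. Let $k=p^2$, where $p$ is a large odd integer.

Take a uniformly random $l\times k$ matrix $X$ over $\mathbb F_2$, with $l=\lfloor\gamma^2k/2\rfloor$, and an independent uniform $\xi\in\mathbb F_2^k$. Put
\[
 \Theta_b:=\{(-1)^{b\xi+vX}:v\in\mathbb F_2^l\}\subset\{\pm1\}^k .
\]
By Hoeffding's inequality, except with probability $2^{l+1}e^{-\gamma^2k/2}=o(1)$,
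\begin{align}\label{eq:orth}
 |\langle\theta,\theta'\rangle|\le\gamma k\qquad\text{for all }\theta\in\Theta_0,\ \theta'\in\Theta_1 .
\end{align}
For a small $c'=c'(\gamma)>0$, any set of at most $c'k$ columns of $X$ is linearly independent, except with probability $2^{-l}\sum_{i\le c'k}\binom ki=o(1)$. Fix $X,\xi$ with both properties. The uniform laws on $\Theta_0$ and $\Theta_1$ then have the same moments up to degree $c'k$.

Let $\sigma$ be the uniform law on the unit sphere of $\R^k$. For $\|u\|\le1$ define
\[
 F_\theta(u):=\tfrac12+\tfrac12\sin\big(p\arcsin(\langle\theta,u\rangle/p)\big)\in[0,1].
\]
As $p$ is odd, $F_\theta-\frac12$ is an odd polynomial of degree $p$ in $\langle\theta,u\rangle$ with rational coefficients. Partition the sphere into cells $S_1,\ldots,S_J$ of equal measure and diameter at most $\gamma/p$; arbitrarily fine partitions of this kind exist \citep{fs2002}. Taking the cells small enough, choose rational points $u_\alpha$ in the unit ball with $|F_\theta-F_\theta(u_\alpha)|\le a_0/16$ on $S_\alpha$, for all $\theta$.

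Let $R_{\theta'}u:=u-2\langle\theta',u\rangle\theta'/k$ be the reflection in $\theta'$. The \emph{neighbors} of $\alpha$ are $\alpha$ itself and the indices of all cells containing a point $R_{\theta'}u$ with $u\in S_\alpha$, $\theta'\in\Theta_1$ and $|\langle\theta',u\rangle|\le L$. For $A\subset\{1,\ldots,J\}$ let $\mathcal N(A)$ be its set of neighbors and $S_A$ the union of its cells. Set
\[
 \mathrm{Def}(\theta):=\max_A\Big\{\int_{S_A}F_\theta\,d\sigma-\tfrac12\sigma(S_{\mathcal N(A)})\Big\}.
\]

Let $\theta\in\Theta_1$. The union of $S_A\cap\{|\langle\theta,u\rangle|\le L\}$ with its image under $R_\theta$ lies in $S_{\mathcal N(A)}$, and $F_\theta$ has average $\frac12$ on it. Since $\int\langle\theta,u\rangle^2d\sigma=1$, we get
\[
 \mathrm{Def}(\theta)\le\sigma\{|\langle\theta,u\rangle|>L\}\le a_0/4 .
\]
Let $\theta\in\Theta_0$, and let $A$ index the cells that meet $\{0\le\langle\theta,u\rangle\le1\}$. The function $\langle\theta,u\rangle$ varies by at most $\gamma$ on a cell. By \eqref{eq:orth}, a permitted reflection changes it by at most $2L\gamma$. Hence
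\[
 \mathrm{Def}(\theta)\ge\int_{\{0\le\langle\theta,u\rangle\le1\}}F_\theta\,d\sigma-\tfrac12\sigma\{-a_0/8\le\langle\theta,u\rangle\le1+a_0/8\}.
\]
The right side does not depend on $\theta$. As $p\to\infty$, the law of $\langle\theta,u\rangle$ tends to that of $G$, and $\sin(p\arcsin(t/p))\to\sin t$ uniformly on $[0,1]$. The limit is thus at least $7a_0/8$, so $\mathrm{Def}(\theta)\ge3a_0/4$ for large $p$.

Let $q$ be a common denominator of the numbers $F_\theta(u_\alpha)$, and let $T:=Jq$. To sample $\pi_b$, draw $\theta$ uniformly from $\Theta_b$. Then, independently for each $\alpha$, draw a uniform block of $q$ bits with exactly $qF_\theta(u_\alpha)$ ones. Given $\theta$, the mean of a product of $j$ distinct bits is a polynomial of degree $j$ in the $F_\theta(u_\alpha)$, hence of degree at most $jp$ in $\theta$. So $\pi_0$ and $\pi_1$ agree on any set of at most $c'p$ coordinates. We take $p\ge r/c'$.

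The network has nodes $\alpha,\alpha^*$ for each cell, and one output $o$. All bits of block $\alpha$ have input node $\alpha$. There are arcs $\top\to\alpha$ and $\alpha^*\to o$ of weight $q$, and an arc $o\to\bot$ of weight $(1-a_0)T$. Whenever $\alpha'$ is a neighbor of $\alpha$, an arc of very large weight forces $z_{(\alpha')^*}\ge z_\alpha$. Under these constraints the energy is, up to a term independent of $z$,
\[
 -2q\sum_\alpha F_\theta(u_\alpha)z_\alpha+q\sum_\alpha(z_{\alpha^*}-z_o)_++(1-a_0)Tz_o .
\]
Its minimum is within $a_0T/8$ of $-2T\,\mathrm{Def}(\theta)$ when $z_o=0$, and within $a_0T/8$ of $-a_0T$ when $z_o=1$. The output is therefore $b$, with strength $a_0T/4$.
\end{proof}

\paragraph{Step 3: matching almost all moments.}
In Proposition~\ref{prop:base}, $T$ is far larger than $r$. We repair this by repeated masking. Iterated amplification appears in other forms in \citet{bt2017} and \citet{brr2024}, and the use of unique neighbors is borrowed from expander codes \citep{ss1996}.

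\begin{proposition}\label{prop:code}
For every $\eta'>0$ there are $(M,K,s)$-codes with $M$ arbitrarily large and $K,s\ge M^{1-\eta'}$.
\end{proposition}

\begin{proof}
Fix a $(T,r,c_0T)$-code, called the base code. We show that an $(M,K,s)$-code with $T\mid M$ and $rK\le M/(1000T^2)$ yields a $(12M,\,rK,\,c_0s/16)$-code.

There are five partitions of $\{1,\ldots,M\}$ into blocks of size $T$ such that every set $S$ of size $l\le M/(1000T^2)$ meets at least $l$ of the $5M/T$ blocks in exactly one point. Indeed, choose the partitions at random and expose the blocks of the elements of $S$ one at a time. Each of the $5l$ exposures hits an earlier block with conditional probability at most $2lT/M$. If at most $2l$ of them do, then at least $l$ blocks are met exactly once. The probability that some $S$ fails is at most
\[
 \sum_{1\le l\le M/(1000T^2)}(eM/l)^l\,2^{5l}\,(2lT/M)^{2l}\le\sum_{l\ge1}(0.35)^l<1 .
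\]

Draw $x\sim\pi_b$ and an independent fair bit $\xi_P$ for each block $P$. Put $x'_i:=x_i\oplus\bigoplus_{P\ni i}\xi_P$, and encode each $\xi_P$ independently by a word $x^P$ of the base code. The new word consists of $x'$, all the $x^P$, and the complements of these $6M$ bits.

The base network and its reversal recover $\xi_P$ and its complement with strength $c_0T$, hence $T$ copies of each with strength $c_0$. Parity networks then recover $x$, and the given network recovers $b$. The total strength is $c_0s/16$.

For the marginals, the complements can be ignored, and it suffices to compare the means of characters. Write $\chi_S(x)=\prod_{i\in S}(-1)^{x_i}$, and let $|S|+\sum_P|S_P|<rK$. Then
\[
 \E\Big[\chi_S(x')\prod_P\chi_{S_P}(x^P)\Big]=\E_{\pi_b}[\chi_S(x)]\ \prod_P\E\big[(-1)^{|S\cap P|\xi_P}\chi_{S_P}(x^P)\big].
\]
If $|S|<K$, this does not depend on $b$. Otherwise at least $K$ blocks have $|S\cap P|=1$, and one of them has $|S_P|<r$. Its factor vanishes, because $\chi_{S_P}(x^P)$ is independent of $\xi_P$.

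Now start from the repetition code, an $(M_0,1,M_0)$-code, with $M_0=1000T^2r^j$. After $j$ rounds we have a $(12^jM_0,\,r^j,\,(c_0/16)^jM_0)$-code. As $j\to\infty$,
\[
 \frac{\log K}{\log M}\to\frac{\log r}{\log(12r)},\qquad\frac{\log s}{\log M}\to\frac{\log(c_0r/16)}{\log(12r)} .
\]
Both limits exceed $1-\eta'$ when $r$ is large.
\end{proof}

\paragraph{Step 4: reduction to a linear program.}
Take a code from Proposition~\ref{prop:code}, with output $o$, and decrease $s$ if necessary so that $s\le M$. Replace the weights by the residual capacities of a maximum flow from $\top$ to $\bot$. This shifts the energy of all states by a constant, and now $E^*(x)\le M$. Append $2M$ coordinates that always equal $1$, with input node $\top$. Add arcs $o\to\top$ and $\bot\to o$ of weight $s$. These additions do not change the energy of any state.

Extend \eqref{eq:energy} to real arguments. For $x\in\supp\pi_b$, $t>0$, and real node values $g$ with $g_\bot=0$, we claim
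\begin{align}\label{eq:real}
 E(g;tx)\ge tE^*(x)+s|g_o-tb|\enspace.
\end{align}
To see this, write $E(g;tx)=\int_\R E(z^\lambda;\one\{tx>\lambda\})\,d\lambda$ with $z^\lambda=\one\{g>\lambda\}$. For $0<\lambda<t$, either $z^\lambda$ is a state, or $z^\lambda_\top=0$ and the new inputs cost $2M\ge E^*(x)+s$. In both cases the integrand is at least $E^*(x)+s|z_o^\lambda-b|$. For $\lambda>t$ it is at least $sz_o^\lambda$, by the new inputs or the arc $o\to\top$. For $\lambda<0$ it is at least $s(1-z^\lambda_o)$, by the arc $\bot\to o$. Integration gives \eqref{eq:real}. From now on $M$ denotes the tripled length. We may still assume $K,s\ge M^{1-\eta'}$, with $\eta'$ as small and $M$ as large as we wish.

Let $B\ge1$ be an integer. For each input $i$, add a new path from $\bot$ to a new node $u_i$, made of $B$ directed edges called \emph{slots}. Join $u_i$ and $v_i$ by unit arcs in both directions. For a slot $\alpha$, let $i(\alpha)$ be its input and $\partial_\alpha g$ the increment of $g$ along it. For each arc $u\to v$, add a node $[uv]$ and two constraints, $g_u\le g_{[uv]}$ and $g_v\le g_{[uv]}$, called \emph{diodes}. Put
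\[
 \ell(g):=\sum_{u\to v}w_{uv}(g_v-g_{[uv]}),
\]
a linear form that vanishes on constants.

If $g$ violates no diode by more than $\delta\ge0$, then $\ell(g)\le-\sum w_{uv}(g_u-g_v)_++C\delta$. The triangle inequality along each path and \eqref{eq:real}, with $Bt$ in place of $t$, give
\begin{align}\label{eq:lp}
 \ell(g)-\sum_{\text{slots }\alpha}|\partial_\alpha g-tx_{i(\alpha)}|\le-BtE^*(x)-s|g_o-g_\bot-Btb|+C\delta\enspace.
\end{align}
Conversely, multiply a minimizing state by $Bt$, increase by $tx_i$ along each slot of path $i$, and set $g_{[uv]}=g_u\vee g_v$. This $g$ takes values in $[0,Bt]$, obeys all diodes, and satisfies
\begin{align}\label{eq:lpopt}
 g_\bot=0,\qquad g_o=Btb,\qquad\partial_\alpha g=tx_{i(\alpha)},\qquad\ell(g)=-BtE^*(x)\enspace.
\end{align}

\paragraph{Step 5: smooth batteries, diodes and wires.}
We use the representation of a transport problem by a potential and a transport density \citep{eg1999}. Let $a\ge0$ be smooth and compactly supported, and let $\phi$ be smooth with $\|\nabla\phi\|=1$ near $\supp a$. Then $\rho:=-\dv(a\nabla\phi)$ has integral zero, and every $1$-Lipschitz $f$ satisfies
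\begin{align}\label{eq:stiff}
 \int f\rho=\int a\,\nabla f\cdot\nabla\phi\le\int a-\frac12\int a\,\|\nabla(f-\phi)\|^2\enspace.
\end{align}
The left side equals $\int a$ if $\nabla f=\nabla\phi$ on $\{a>0\}$. We combine this with the Poincar\'e inequality: if $\omega_1,\omega_2$ are bounded probability densities compactly supported in a connected open set $O$, then
\begin{align}\label{eq:poincare}
 \Big(\int u\,(\omega_1-\omega_2)\Big)^2\le C\int_O\|\nabla u\|^2\qquad\text{for all Lipschitz }u .
\end{align}

Let $Q=[-1,1]^d$. Its \emph{ports} are the points $\pm e_1$. The open balls around them of radius $1/4$ are the \emph{port balls}, and those of radius $1/16$ are the \emph{pads}. Let $Q^+$ be the union of $Q$ and its pads. Fix a smooth radial probability density $\omega$ supported in the ball of radius $1/32$, and put $\omega_\pm=\omega(\cdot\mp e_1)$. The \emph{readings} of $f$ at the ports are $\int f\omega_\pm$, and
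\[
 \tau(f):=\int f(\omega_+-\omega_-).
\]
These notions carry over to any cube $z+rQ$ by scaling.

Put $\chi(y):=\med(0,y_1+\frac12,1)$ and $\zeta_X:=\frac12(\frac14-\dist(\cdot,X))_+$, and define
\[
 \Phi_\tau(y):=\tau\chi(y)+\med\big(y_d,\,-\zeta_{\{\pm e_1\}}(y),\,\zeta_{\{\pm e_1\}}(y)\big).
\]
On the two pads $\Phi_\tau$ equals $y_d$ and $y_d+\tau$, respectively. Call $f$ \emph{$\tau$-framed} if it is $1$-Lipschitz on $\R^d$ and agrees with $\Phi_\tau$ on the pads and outside the interior of $Q$. Then $\tau(f)=\tau$.

Framed functions can be made by clipping. Let $I$ be the segment $[-e_1,e_1]$ and let $|\tau|\le1/200$. Suppose $\phi$ is $1$-Lipschitz and equals $y_d$ and $y_d+\tau$ on the port balls at $-e_1$ and $e_1$, respectively. Then
\begin{align}\label{eq:clip}
 \med(\phi,\ \tau\chi-\zeta_I,\ \tau\chi+\zeta_I)
\end{align}
is $\tau$-framed. It equals $\phi$ wherever $\dist(y,I)\le3/40$ and $|\phi(y)-y_d|\le|\tau|$.

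\begin{proposition}\label{prop:devices}
There is $t_{\rm dev}>0$ for which the following smooth functions exist, with integral zero and support in $Q^+$.
\begin{itemize}
 \item[(a)] For $0\le t\le t_{\rm dev}$, a \emph{battery} $\rho^{\rm bat}_t$ with $\int f\rho^{\rm bat}_t\le c_{\rm bat}-(\tau(f)-t)^2$ for all $1$-Lipschitz $f$. Some $t$-framed $f$ attains the value $c_{\rm bat}$.
 \item[(b)] A \emph{diode} $\rho^{\rm dio}$ with $\int f\rho^{\rm dio}\le c_{\rm dio}-\tau(f)_+^2$ for all $1$-Lipschitz $f$. For each $\tau\in[-t_{\rm dev},0]$, some $\tau$-framed $f$ attains the value $c_{\rm dio}$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $\tilde\chi:\R\to[0,1]$ be smooth, equal to $0$ below $-1/4$ and to $1$ above $1/4$. Let $\phi$ be the signed distance to the graph $\{y_d=-t\tilde\chi(y_1)\}$, positive above it. For small $t$, it is smooth with unit gradient within distance $1/4$ of $I$. It equals $y_d$ and $y_d+t$ on the port balls, and $|\phi-y_d|\le t$. Choose $a$ supported in the union of the pads and the $\frac1{100}$-neighborhood of $I$, and large on a connected neighborhood of $I\cup\supp\omega_+\cup\supp\omega_-$. Since $\tau(\phi)=t$, \eqref{eq:stiff} and \eqref{eq:poincare} give the inequality with $c_{\rm bat}=\int a$. The function \eqref{eq:clip} attains this value.

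(b) Let $I_\pm$ be the segment from $\pm e_1$ to $\pm e_d/16$. Take $\rho^{\rm dio}=-\partial_da$. Here $a$ is supported in the pads and the $\frac1{100}$-neighborhoods of $I_\pm$, and is large on connected neighborhoods $O_\pm$ of $I_\pm\cup\supp\omega_\pm$.

If $f$ is $1$-Lipschitz, then $u=f-y_d$ is nonincreasing in $y_d$. Its average over a small ball around $e_d/16$ is thus at most its average over the congruent ball around $-e_d/16$. Applying \eqref{eq:poincare} in $O_+$ and in $O_-$ gives $\tau(f)_+^2\le C\int_{O_+\cup O_-}\|\nabla u\|^2$. The inequality follows from \eqref{eq:stiff} with $\phi=y_d$.

Let $A_\pm$ be the closure of the union of the port ball at $\pm e_1$ and the $\frac1{100}$-neighborhood of $I_\pm$. If $y\in A_-$ and $y'\in A_+$ lie on one vertical line, then $y_d<0<y'_d$. Hence $y_d-y_d'<\|y-y'\|$ on the compact set $A_-\times A_+$. For $\tau\le0$ close to $0$, the function equal to $y_d$ on $A_-$ and to $y_d+\tau$ on $A_+$ is therefore $1$-Lipschitz. Extend it to $\R^d$ and apply \eqref{eq:clip}. The result has gradient $e_d$ on $\{a>0\}$.
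\end{proof}

The next proposition is where the lower bound needs $d\ge3$.

\begin{proposition}\label{prop:wires}
Let $Q_\alpha=z_\alpha+r_\alpha Q$ be finitely many cubes whose doubles $z_\alpha+2r_\alpha Q$ are disjoint and contained in $\frac12Q$. Assign their ports to nodes $v_\alpha^\pm$, and assign the ports $-e_1,e_1$ of $Q$ to $\bot,o$. There are $t_{\rm wire}>0$ and a smooth $\rho^{\rm wire}$ of integral zero, supported in the union of $Q\setminus\bigcup_\alpha Q_\alpha$ and all the pads, with the following properties.
\begin{itemize}
 \item[(a)] For $1$-Lipschitz $f$, $\int f\rho^{\rm wire}\le c_{\rm wire}-\delta(f)^2$, where $\delta(f)$ is the largest difference between readings at two ports of the same node.
 \item[(b)] For node values $g$ in $[0,t_{\rm wire}]$ with $g_\bot=0$, the value $c_{\rm wire}$ is attained by a $g_o$-framed $F$ which, on each $Q_\alpha$ and its pads, equals
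 \[
 g_{v_\alpha^-}+r_\alpha\Phi_{\tau_\alpha}\big((y-z_\alpha)/r_\alpha\big),\qquad\tau_\alpha:=(g_{v_\alpha^+}-g_{v_\alpha^-})/r_\alpha .
 \]
\end{itemize}
\end{proposition}

\begin{proof}
For each node choose a small \emph{hub} ball inside $Q$, away from the cubes $Q_\alpha$, the port balls and the other hubs. Join each port to the center of its hub by a smooth embedded curve running in $\operatorname{int}Q\setminus\bigcup_\alpha Q_\alpha$. Near the closed port ball the curve is parallel to $e_1$. Near the closed hub it follows a ray from the center orthogonal to $e_d$. Elsewhere it avoids all the balls. Since $d\ge3$, general position makes the curves disjoint except at the hub centers.

The sphere $S^{d-2}$ is connected, so each curve has a smooth unit normal field that equals $e_d$ on its two straight ends. Small $(d-2)$-discs orthogonal to the tangent and to this field sweep out a hypersurface, which is horizontal at both ends. The signed distance to it is smooth in a thin tube around the curve.

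Let $U_v$ be the union of the hub, port balls and tubes of node $v$. We obtain a smooth $\phi_v$ on $U_v$ with unit gradient, which vanishes on the curves and equals $y_d$ minus the height of the center on each ball. For thin tubes, the $U_v$ have disjoint closures, and they meet the cubes $Q_\alpha$ and the complement of $\operatorname{int}Q$ only within port balls. Define
\[
 F_0:=\med\big(\phi_v,\ -\tfrac12\dist(\cdot,U_v^c),\ \tfrac12\dist(\cdot,U_v^c)\big)\ \text{ on }U_v,\qquad F_0:=0\ \text{ elsewhere}.
\]
This function is $1$-Lipschitz, and it equals $\phi_v$ near the curves and on the pads. On the half of a port ball lying in $Q_\alpha$, or outside $\operatorname{int}Q$, the distance to $U_v^c$ is the distance to the boundary of that ball. So $F_0$ has the form required in (b) for $g=0$.

Choose $a_v$ supported in the pads of $v$ and a thin neighborhood of its curves, where $F_0=\phi_v$. Make it large on a connected neighborhood of the curves and of the supports of the reading densities. Put $\rho^{\rm wire}:=-\sum_v\dv(a_v\nabla\phi_v)$. All readings of $\phi_v$ are zero, so (a) follows from \eqref{eq:stiff} and \eqref{eq:poincare}.

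For (b), set $F_1=g_v$ on $\overline{U_v}\cap Q$, set $F_1=g_{v_\alpha^-}+r_\alpha\tau_\alpha\chi((y-z_\alpha)/r_\alpha)$ on $Q_\alpha$, and set $F_1=g_o\chi$ on $\partial Q$. Near any point where two of these sets meet, both formulas give the same constant. Hence $F_1$ is Lipschitz on this compact set, with constant at most $C\max_v|g_v|$, which is at most $1$ if $t_{\rm wire}$ is small. Extend $F_1$ to a $1$-Lipschitz function on $Q$, and by $g_o\chi$ outside $Q$. We have $\nabla F_1=0$ on $\bigcup_vU_v$, and $\nabla F_0=0$ almost everywhere off this set. So $F=F_0+F_1$ is $1$-Lipschitz and satisfies (b).
\end{proof}

\paragraph{Step 6: recursion over scales.}
We now prove Proposition~\ref{prop:priors}. Define $m$ and $B$ by
\[
 m^{d_\beta}=2\cdot10^dM,\qquad B=\lceil m^{(1-\beta)_+/2}\rceil .
\]
Then $B\le m$ and $\frac12(m/10)^d\le MB\le(m/10)^d$. So we can place in $\frac12Q$ one cube with $r_\alpha=1/m$ for each of the $MB$ slots of Step~4, and one smaller cube for each diode, with disjoint doubles. The negative and positive ports of a slot are assigned to its initial and final nodes. For a diode $g_u\le g_{u'}$, the positive port is assigned to $u$ and the negative port to $u'$.

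Let $\rho^{\rm fix}$ be the sum of $\rho^{\rm wire}$ and a rescaled copy of $\rho^{\rm dio}$ in each diode cube. Designate one port of each node, and let $g(f)$ be the vector of readings at these ports. A fixed combination $\rho^\ell$ of reading densities satisfies $\int f\rho^\ell=\ell(g(f))$, and it has integral zero. Put $t_0:=\min(1,\,t_{\rm wire},\,t_{\rm dev}\min_\alpha r_\alpha)$. None of these objects depends on $D$, and neither do the constants below.

For a number $s_0\in(0,1]$ to be chosen, put
\[
 t_j:=t_0(B/m)^j,\qquad s_j:=s_0(sm^{-d-\beta})^j,\qquad\Gamma:=MBm^{-d-\beta-1}.
\]
A \emph{word of depth $0$} for $b$ is the bit $b$. To draw a word of depth $j$ for $b$, draw $x^\circ\sim\pi_b$ and concatenate independent words $x^{(1)},\ldots,x^{(M)}$ of depth $j-1$ for the bits of $x^\circ$. The laws for $b=0$ and $b=1$ agree on any set of fewer than $K^j$ coordinates. Indeed, fewer than $K$ subwords contain at least $K^{j-1}$ of these coordinates, and by induction the other subwords reveal nothing about their bits.

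Define $\rho_0^x:=\rho^{\rm bat}_{xt_0}$ for a bit $x$. For $x=(x^{(1)},\ldots,x^{(M)})\in\{0,1\}^{M^j}$ define
\begin{align}\label{eq:rec}
 \rho_j^x(y):=\rho^{\rm fix}(y)+\frac{s_j}{s}\rho^\ell(y)+m^{-\beta}\sum_{\text{slots }\alpha}\rho_{j-1}^{x^{(i(\alpha))}}\big(m(y-z_\alpha)\big).
\end{align}
These functions have integral zero and support in $Q^+$. We claim that, for every word $x$ of depth $j$ for $b$, there is a number $V_j(x)$ such that
\begin{align}\label{eq:claim}
 \int f\rho_j^x\le V_j(x)-s_j|\tau(f)-bt_j|+\varepsilon_j\qquad\text{for all $1$-Lipschitz }f,
\end{align}
while $\int f\rho_j^x=V_j(x)$ for some $bt_j$-framed $f$. Here $\varepsilon_0=s_0^2$ and $\varepsilon_j=\Gamma\varepsilon_{j-1}+C_1s_j^2$, for a constant $C_1\ge1$.

For $j=0$ this follows from Proposition~\ref{prop:devices}(a) and $-u^2\le-s_0|u|+s_0^2$. For $j\ge1$ set
\[
 V_j(x):=c_{\rm fix}+m^{-d-\beta-1}\sum_{\text{slots }\alpha}V_{j-1}(x^{(i(\alpha))})-\frac{s_j}s\,t_jE^*(x^\circ),
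\]
where $c_{\rm fix}$ is $c_{\rm wire}$ plus the rescaled diode constants. Given $f$, let $g=g(f)$. Let $\delta$ be the maximum of $\delta(f)$ and the reading differences (positive port minus negative port) of the diode cubes. Then $\int f\rho^{\rm fix}\le c_{\rm fix}-c\delta^2$, and $g$ violates no diode by more than $3\delta$.

Apply the induction hypothesis to the $1$-Lipschitz function $mf(z_\alpha+\cdot/m)$. With $t=t_{j-1}/m$, slot $\alpha$ contributes at most
\[
 m^{-d-\beta-1}\big(V_{j-1}(x^{(i(\alpha))})+\varepsilon_{j-1}\big)-\frac{s_j}{s}\big(|\partial_\alpha g-tx^\circ_{i(\alpha)}|-2\delta\big).
\]
Sum over the slots and use \eqref{eq:lp}. Since $Bt=t_j$ and $|\tau(f)-(g_o-g_\bot)|\le2\delta$, we obtain
\[
 \int f\rho_j^x\le V_j(x)-s_j|\tau(f)-bt_j|+\Gamma\varepsilon_{j-1}+Cs_j\delta-c\delta^2 .
\]
Maximizing over $\delta$ gives \eqref{eq:claim}.

To attain $V_j(x)$, take $g$ from \eqref{eq:lpopt} for the word $x^\circ$. Its values lie in $[0,t_j]\subset[0,t_0]$. Take $F$ from Proposition~\ref{prop:wires}(b). Then $\tau_\alpha=x^\circ_{i(\alpha)}t_{j-1}$ for a slot and $\tau_\alpha\in[-t_{\rm dev},0]$ for a diode. Inside each $Q_\alpha$, replace $\Phi_{\tau_\alpha}$ by the $\tau_\alpha$-framed function supplied by induction or by Proposition~\ref{prop:devices}(b). Nothing changes on $\partial Q_\alpha$ or on the pads. So the result is $bt_j$-framed, has readings $g$, and still attains $c_{\rm wire}$. Its integral against $\rho_j^x$ is $V_j(x)$, which proves the claim.

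The choice of $B$ keeps the errors at coarse scales from dominating. As $s\le M\le m^d/B$,
\begin{align}
 \frac{(sm^{-d-\beta})^2}{\Gamma}\le\frac MB\,m^{1-d-\beta}\le\frac{m^{1-\beta}}{B^2}\le1\enspace.
\end{align}
For $\beta\ge1$ this holds with $B=1$. For $\beta<1$ each subword must be repeated $B$ times, which is why $d_\beta<d$. It follows that $\varepsilon_D\le C_1(D+1)s_0^2\Gamma^D$. On the other hand $s_Dt_D=s_0t_0(s/M)^D\Gamma^D$. Taking $s_0:=t_0(s/M)^D/(2C_1(D+1))$ gives
\begin{align}\label{eq:signal}
 \varepsilon_D\le\tfrac12s_Dt_D,\qquad s_Dt_D\asymp\frac{(s/M)^{2D}\,\Gamma^D}{D+1}\enspace.
\end{align}
Put $\rho^{x,\pm}:=\rho_D^x\pm s_D(\omega_+-\omega_-)$. By the claim, every word $x$ of depth $D$ for $b$ satisfies
\begin{align}\label{eq:readout}
 0\le\sup_f\int f\rho^{x,\pm}-\big(V_D(x)\pm bs_Dt_D\big)\le\varepsilon_D\enspace.
\end{align}

Unrolling \eqref{eq:rec} writes $\rho^{x,\pm}$ as a sum of $D+1$ layers. The layer at scale $R=m^{j-D}$ is a sum of disjointly supported functions $R^\beta\rho((y-z)/R)$, with $\rho$ in a fixed bounded subset of $C^{\lfloor\beta\rfloor+1}$. Its derivatives of order $i\le\lfloor\beta\rfloor+1$ are $O(R^{\beta-i})$, so its $\beta$-H\"older norm is bounded. For a small constant $c_2>0$, the densities
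\[
 \frac{d\nu_x^\pm}{dy}:=1+\frac{c_2}{D+1}\,\rho^{x,\pm}\big(4y-(2,\ldots,2)\big)
\]
therefore lie in $[1/2,3/2]$ and define members of $\cG_\beta$. Only the batteries depend on $x$. They have scale $h=m^{-D}$ and disjoint supports, which gives (iii).

Let $\Pi_b$ be the law of the word of depth $D$ for $b$, so that $N=M^D\le h^{-d_\beta}$. By \eqref{eq:signal} and \eqref{eq:readout}, (ii) holds with $\Delta:=c_24^{-d-1}s_Dt_D/(D+1)$. Finally, take $\eta'=\eta/(2d+2)$ and $M$ so large that $m^{\eta'}\ge2\cdot10^d$. Then
\[
 K\ge m^{d_\beta-(d+1)\eta'},\qquad s/M\ge m^{-d\eta'},\qquad\Gamma\ge m^{-\beta-1-\eta'} .
\]
The first bound gives (i). The other two, with $(D+1)^{-2}\succsim h^{\eta'}$, give $\Delta\succsim h^{\beta+1+\eta}$. This proves Proposition~\ref{prop:priors}.

\paragraph{Step 7: simulating an adaptive sampler.}
Let $\eta<1$, and let $h$ be the largest $m^{-D}$, $D\ge1$, with $h^{-(2\beta+d_\beta-2\eta)}\ge100n$. Suppose that some $\widetilde T\in\cA_n$ has risk at most $\Delta/40$ on all pairs $(\mu,\nu^\pm_x)$. Draw $x\sim\Pi_b$, and run $\widetilde T$ on $(\mu,\nu_x^+)$ and on $(\mu,\nu_x^-)$. Declare $b=1$ if the first output exceeds the second by more than $\Delta$. By (ii) and Markov's inequality, this test errs with probability at most $1/5$ under each prior. We show that it can be run while looking up few coordinates of $x$.

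Samples from $\mu$, and null symbols, require no knowledge of $x$. To sample $\nu_x^\pm$ conditioned on $A$, propose uniform points $y\in A$ until one is accepted. The acceptance probability is half the density, which by (iii) has the form $p(y,x_{i(y)})\in[1/4,3/4]$. The two runs use at most $8n$ proposals in expectation.

Put $\theta=h^\beta/4$. A \emph{coin} for coordinate $i$ is a Bernoulli variable $Z$ with mean $\frac12+\theta x_i$. One fresh coin for $i(y)$ decides a proposal: accept with probability
\[
 p(y,0)+\big(Z-\tfrac12\big)\,\frac{p(y,1)-p(y,0)}{\theta}.
\]
By (iii) this number lies in $[0,1]$, and its mean is $p(y,x_{i(y)})$.

Generate the coins of each coordinate on demand, in batches of size $l=\lceil n/N\rceil$. By Pinsker's inequality, the two possible laws of a batch are at total variation distance $v\le\theta\sqrt{2l}$. They can thus be written as $(1-v)P+vP_0$ and $(1-v)P+vP_1$. So a batch can be generated by looking up $x_i$ only with probability $v$, independently of the past.

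If $n\ge N$, the expected number of batches is at most $N+8n/l\le9N$, and $v\le2\theta\sqrt{n/N}$. If $n<N$, it is at most $8n$, and $v\le\sqrt2\,\theta$. In both cases the expected number of look-ups is at most $18\theta\sqrt{nN}$. The probability of making $h^{-d_\beta+\eta}$ look-ups or more is therefore at most
\[
 5\sqrt n\,h^{\beta+d_\beta/2-\eta}\le\tfrac12 .
\]

Once the auxiliary randomness is fixed, the simulation is a decision tree on $x$. By (i), every leaf of depth less than $h^{-d_\beta+\eta}$ is reached with the same probability under $\Pi_0$ and $\Pi_1$. The probabilities of declaring $b=1$ under the two priors thus differ by at most $1/2$. We saw that they differ by at least $3/5$, a contradiction. Hence
\begin{align}
 \inf_{\widetilde T\in\cA_n}\sup_{x,\pm}\E|\widetilde T-W(\mu,\nu_x^\pm)|\ge\frac{\Delta}{40}\succsim n^{-\frac{\beta+1+\eta}{2\beta+d_\beta-2\eta}}\enspace.
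\end{align}
As $\eta$ is arbitrary, the lower bound of Theorem~\ref{thm:main} follows. \qed

\subsection{Proof of the Upper Bounds}

\paragraph{The Wasserstein metric.}
Here adaptivity is not needed, and we recall the plug-in argument of \citet[Section 2.2]{liang2019a}. Draw $\lfloor n/2\rfloor$ unconditioned samples from each measure, and keep the empirical wavelet coefficients up to level $J$. Insert the resulting signed measures into the dual formula for $W$, normalizing $f(0)=0$. Each retained coefficient has standard deviation $O(n^{-1/2})$. The coefficients at level $j$ are $O(2^{-j(1+d/2)})$ for $f$ and $O(2^{-j(\beta+d/2)})$ for the densities. For $d\ge3$ the risk is at most a constant times
\[
 \sum_{j\le J}\frac{2^{j(d/2-1)}}{\sqrt n}+\sum_{j>J}2^{-j(\beta+1)}\asymp n^{-\frac{\beta+1}{2\beta+d}},\qquad\text{with }2^J\asymp n^{\frac1{2\beta+d}} .
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

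\paragraph{The surrogate.}
Put $z_{jk}:=2^{dj/2}\int\psi_{jk}\,d(\mu-\nu)$. These numbers are uniformly bounded, and
\[
 \Lambda_j=2^{-j}\cdot2^{-dj}|\cI_j|\cdot\E_k|z_{jk}|,\qquad k\text{ uniform in }\cI_j .
\]
We estimate each level by sampling, as \citet{driemel2025} do for a quadtree. The noise is handled by multilevel Monte Carlo \citep{giles2008}.

Let $S$ be a dyadic cube of level $j$, with ancestors $\Omega=S_0\supset\cdots\supset S_j=S$, and let $l\ge j+1$. Draw $l$ samples from $\mu$ conditioned on each $S_i$. Let $\widehat p_i$ be the fraction of the samples from $S_{i-1}$ that fall in $S_i$. Put $\widehat\mu(S):=\prod_{i=1}^j\widehat p_i$, or $0$ if a null symbol appears. This estimate is unbiased. If $\mu(S)>0$ and $p_i=\mu(S_i)/\mu(S_{i-1})$, then
\[
 \Var\widehat\mu(S)\le\mu(S)\Big[\prod_{i=1}^j(p_i+1/l)-\mu(S)\Big].
\]
Use $\mu(S)\le H2^{-dj}$ and sum over the dyadic tree to get
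\[
 \sum_S\Var\widehat\mu(S)\le H2^{-dj}\big[(1+2^d/l)^j-1\big]\precsim2^{-dj}\,j/l .
\]
Multiply $\widehat\mu(S)$ by the mean of $2^{dj/2}\psi_{jk}$ over the samples from $S_j$. This gives an unbiased estimate of $2^{dj/2}\int_S\psi_{jk}\,d\mu$, with variance at most $C2^{2dj}(\Var\widehat\mu(S)+\mu(S)^2/l)$.

Sum these estimates over the cubes that meet the support of $\psi_{jk}$, and subtract the same quantity for $\nu$. With $l=(j+1)2^i$ we obtain an estimate $Z_i(k)$ that uses $O((j+1)^22^i)$ samples and satisfies
\begin{align}\label{eq:mse}
 \E\,(Z_i(k)-z_{jk})^2\precsim2^{-i},\qquad k\text{ uniform in }\cI_j .
\end{align}

Fix $J\ge1$. For $j\le J$, with $Z_{-1}:=0$, write
\[
 \E|Z_{J-j}(k)|=\sum_{i=0}^{J-j}\E\big[|Z_i(k)|-|Z_{i-1}(k)|\big].
\]
By \eqref{eq:mse}, the left side is within $O(2^{-(J-j)/2})$ of $\E_k|z_{jk}|$, and the $i$th difference has second moment $O(2^{-i})$. Estimate its mean from $2^{J-j-i}$ independent copies, each with its own $k$. The resulting estimate of $\E_k|z_{jk}|$ has mean squared error $O(J2^{j-J})$ and uses $O((j+1)^2J2^{J-j})$ samples.

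Combine the levels $j\le J$ and discard the others, which contribute $O(2^{-J})$ to $\dB$. The total number of samples is $O(J2^J)$, and
\[
 \E|\widetilde T-\dB(\mu,\nu)|\precsim\sum_{j\le J}2^{-j}\sqrt{J2^{j-J}}+2^{-J}\precsim\sqrt{J2^{-J}} .
\]
Taking $J2^J\asymp n$, with a small enough constant, proves Theorem~\ref{thm:besov}. \qed

\end{document}
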